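\documentclass[11pt]{jmlr}
\usepackage{times}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Opt}{\mathcal R^*}
\newcommand{\uth}{\underline\theta}
\newcommand{\dd}{\,\mathrm d}
\title[Posterior Frequencies on Every Dataset]{Posterior Frequencies on Every Dataset:\\Rigidity and a Zipf Transition for a Memorization Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
Feldman's memorization bound charges a fixed coefficient for each misclassified point that occurs $\ell$ times among $n$ examples. Assylbekov and Takhanov refuted it with three-entry frequency lists and left the case of fixed long tails open. We show that the bound is false for every nonuniform list with at least four entries, at every sample size $n\ge7$. Among independent, identically distributed raw weights, only constant and Gamma weights satisfy it. We then find the largest valid coefficients for Zipf lists. For exponent $s>1$, the original bound holds up to a factor $1-n^{-\Omega(1)}$, simultaneously for all datasets, learners, and multiplicities. For $s=1$ on $n$ points, which is Feldman's main example, it fails by an unbounded factor: the largest valid singleton coefficient is asymptotic to $5/(3n\log n)$, and the proposed one to $1/(n\log\log n)$. For $s<1$ the loss is polynomial, with an explicit exponent. We also determine the limiting worst-case coefficient for a general summable long tail.
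\end{abstract}

\section{Introduction}
A wrong prediction on a training point costs a learner the posterior probability of that point. \citet[Theorem 2.3]{feldman2021} asserted that, when frequencies are drawn independently from a list and then normalized, a point seen $\ell$ times in $n$ draws costs $\tau_{n,\ell}$, its expected probability given that count. This assertion underlies his argument that long-tailed data force memorization. \citet{at2026} showed that the true cost $\theta_{n,\ell}(h)$ also depends on the frequency profile $h$ of the sample, and that the largest coefficient valid for every learner is
\begin{equation}
 \uth_{n,\ell}=\min_{h:\,h_\ell>0}\theta_{n,\ell}(h).
 \label{eq:min}
\end{equation}

Their counterexamples have three entries, and those with a large gap change with $n$. Two questions therefore remained. Is the failure confined to special lists? And how large is \eqref{eq:min} for the Zipf and other long-tailed lists for which the theory was designed? Concentration arguments do not answer the second question, since the minimum includes profiles that look nothing like a sample from the prior.

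We give three results. First, Section~\ref{sec:rigid} shows that the failure is universal. On at least four points, validity of the bound at a single sample size $n\ge7$ forces the raw weights to be constant or Gamma. No nonuniform list qualifies.

Second, Section~\ref{sec:tail} treats a fixed summable long tail. It identifies the lower limit of $n\uth_{n,\ell}$ with the lower limit of Good's frequency ratio for the list itself. In this sense the worst dataset does no more harm than the worst sample size. For every regularly varying list of index $-s<-1$, each unfitted singleton costs at least $(1-1/s-o(1))/n$ on every dataset.

Third, Section~\ref{sec:zipf} settles the Zipf lists $w_i=i^{-s}$. When the domain has $n$ points,
\[
 \frac{\uth_{n,1}}{\tau_{n,1}}=
 \begin{cases}
 1-O(n^{-\gamma})\ \text{ for some }\gamma>0,& s>1,\\[2pt]
 \bigl(\tfrac53+o(1)\bigr)\dfrac{\log\log n}{\log n},& s=1,\\[8pt]
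 n^{-\min\{s,1-s\}(2+s)/(4+s)+o(1)},& 0<s<1.
 \end{cases}
\]
The first line holds for all multiplicities at once, so it restores the whole of Feldman's theorem up to a factor tending to one. The proof uses the fact that the Zipf weights are closed under multiplication. Multiplying a latent scale by $k^s$, for a large integer $k$, then raises the likelihood factor of every observed point, whatever its count. This gives control of the posterior with no assumption on the sample.

\paragraph{Related work and scope.}
The closest work is \citet{at2026}, from which we take Proposition~\ref{prop:at} below. That count-only prediction must be affine in the count is Johnson's argument \citep{zabell1982}, and the product form in Lemma~\ref{lem:descent} is that of Gibbs partitions \citep{gp2006}. \citet{lpw2008} and \citet{cerquetti2007} characterize the normalized random measures that have this form at all sample sizes. Our hypothesis constrains only finitely many moments. It determines the weight law through an equality case of the Cauchy--Schwarz inequality, a device familiar from quasi-random graphs \citep{cgw1989}.

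The latent scale is due to \citet{james2009}. Asymptotic predictive weights $(\ell-\alpha)/n$ are known for Gibbs-type priors along almost every sample path \citep{af2017}, and \citet{cl2023} study how the posterior under a generalized Gamma prior depends on the growth of the number of distinct values. \citet{han2025} compare count-only and profile-based rules in expectation. None of these results bounds \eqref{eq:min} for a list. \citet{df1990} prove posterior bounds with no exceptional samples, for priors that spread mass throughout the simplex; list priors have finite support. Our subject is the worst case over datasets, and we make no claim about additive errors on typical ones.

\section{Model and the latent scale}\label{sec:model}
Let $W_1,\ldots,W_N$ be independent with a common law $\mu$ on $(0,\infty)$, and put $T=\sum_xW_x$ and $D_x=W_x/T$. In the \emph{list model}, $\mu$ is uniform on entries $w_1\ge\cdots\ge w_N>0$. Rescaling does not change $D$, so we take $w_1=1$. A labeling function, with values in a finite set of at least two labels, is drawn independently from an arbitrary prior. The dataset $Z$ consists of $n$ independent draws from $D$ with their labels.

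Let $c_x$ be the number of occurrences of $x$, let $K_j=\#\{x:c_x=j\}$, and let $K=N-K_0$ be the number of observed points. The profile is $H=(K_0,\ldots,K_n)$. Every count vector $c$ of size $|c|=\sum_xc_x=n$ has positive probability. Write $\Pp_h$ and $\E_h$ for conditioning on a count vector with profile $h$. If that vector has $c_x=\ell$, then $\theta_{n,\ell}(h)=\E_h[D_x]$. Feldman's coefficient is $\tau_{n,\ell}=\E[D_x\mid c_x=\ell]$.

\paragraph{Risk and valid coefficients.}
Let $\Risk(A\mid Z)$ be the posterior risk of a learner $A$, and $\Opt(Z)$ its minimum over learners. Let $B_\ell(A,Z)$ be the expected number of points of multiplicity $\ell$ that $A$ misclassifies. Call $(b_\ell)$ \emph{valid} if, for every learner and dataset,
\begin{equation}
 \Risk(A\mid Z)-\Opt(Z)\ge\sum_{\ell=1}^nb_\ell B_\ell(A,Z).
 \label{eq:valid}
\end{equation}
Feldman's bound is the statement that $(\tau_{n,\ell})$ is valid.

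\begin{proposition}[Assylbekov and Takhanov]\label{prop:at}
The coefficients $(b_\ell)$ are valid if and only if $b_\ell\le\uth_{n,\ell}$ for all $\ell$. The same criterion applies when \eqref{eq:valid} is averaged over $Z$. Moreover $\tau_{n,\ell}=\E[K_\ell\theta_{n,\ell}(H)]/\E[K_\ell]$. Hence Feldman's bound holds if and only if $\theta_{n,\ell}(h)=\tau_{n,\ell}$ whenever $\ell\ge1$ and $h_\ell>0$.
\end{proposition}

\paragraph{The latent scale.}
Let $G$ have the Gamma law with shape $n$ and rate one, independently of everything else, and set $V=G/T$. Define
\[
 \phi_j(t)=\E[W_1^je^{-tW_1}],\qquad m_j(t)=t\phi_{j+1}(t)/\phi_j(t).
\]
The ratio $m_j(t)/t$ is the mean of an exponentially tilted law, so it is nonincreasing in $t$.

\begin{lemma}[Posterior representation]\label{lem:latent}
For $|c|=n$,
\begin{equation}
 M(c):=\E\prod_xD_x^{c_x}=\frac1{\Gamma(n)}\int_0^\infty t^n\prod_x\phi_{c_x}(t)\,\frac{\mathrm dt}t.
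 \label{eq:moment}
\end{equation}
Given $c$, the density of $V$ with respect to $\mathrm dt/t$ is proportional to the integrand. Given also $V=t$, the weights are independent and $W_x$ has law proportional to $w^{c_x}e^{-tw}\mu(\mathrm dw)$. For $c_x=\ell$,
\begin{equation}
 n\theta_{n,\ell}(h)=\E_h[VW_x]=\E_h[m_\ell(V)],\qquad
 n\tau_{n,\ell}=\frac{\E[K_\ell\,m_\ell(V)]}{\E[K_\ell]}.
 \label{eq:repr}
\end{equation}
\end{lemma}
\begin{proof}
Given the weights, the probability of a fixed input sequence with counts $c$, together with $V\in\mathrm dt$, is $\Gamma(n)^{-1}t^{n-1}\prod_xW_x^{c_x}e^{-tW_x}\dd t$. This proves the first three claims. The last follows from $VW_x=GD_x$ and $\E G=n$.
\end{proof}

Since $\sum_xVW_x=G$ and $\E G^2\le(n+1)^2$, an event $\{V\in I\}$ of probability $p$ contributes at most
\begin{equation}
 (n+1)\sqrt p
 \label{eq:exception}
\end{equation}
to $\E_h[m_\ell(V)]$ or to $\E[K_\ell m_\ell(V)]$, with $p$ computed under the corresponding law.

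\paragraph{Formulas for a list.}
Put $p_j(\lambda)=e^{-\lambda}\lambda^j/j!$ and
\[
 \sigma=\sum_{i\le N}w_i,\qquad
 \psi(t)=\sum_{i\le N}(1-e^{-tw_i}),\qquad
 \kappa_j(t)=\sum_{i\le N}p_j(tw_i).
\]
Then $m_\ell=(\ell+1)\kappa_{\ell+1}/\kappa_\ell$, the Poisson form of the frequency ratio of \citet{good1953}. The posterior density of $V$ with respect to $\mathrm dt/t$ is proportional to
\begin{equation}
 f_h(t)=\phi_0(t)^{N-K}\prod_{j\ge1}\kappa_j(t)^{h_j},\qquad \phi_0=1-\psi/N.
 \label{eq:density}
\end{equation}
By Jensen's inequality and $1-y\le e^{-y}$,
\begin{equation}
 e^{-\sigma t}\le\phi_0(t)^{N-K}\le e^{-(1-K/N)\psi(t)}.
 \label{eq:unseen}
\end{equation}
We have $m_j(t)\le t$ and $m_0(t)\le\sigma t/N$, so $\sum_xm_{c_x}(t)\le(K+\sigma)t$. Since $tf_h'/f_h=n-\sum_xm_{c_x}$, it follows that for $0<t\le u$,
\begin{equation}
 \Bigl(\frac tu\Bigr)^n\le\frac{f_h(t)}{f_h(u)}\le\Bigl(\frac tu\Bigr)^ne^{(K+\sigma)u},
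 \qquad\text{and hence}\qquad
 \int_0^\infty f_h(t)\,\frac{\mathrm dt}t\ge\frac{f_h(u)}n.
 \label{eq:slope}
\end{equation}
The same estimate gives $\E_h[T]\le K+\sigma$. Markov's inequality for $1/V=T/G$ then yields, for $n\ge2$,
\begin{equation}
 \Pp_h(V\le u)\le\frac{(K+\sigma)u}{n-1}.
 \label{eq:markov}
\end{equation}

\section{Failure for every nonuniform list}\label{sec:rigid}
\begin{theorem}[Rigidity at one sample size]\label{thm:rigid}
Fix $N\ge4$ and $n\ge7$. Feldman's bound, in its conditional or averaged form, holds if and only if $\mu$ is a point mass or a Gamma law. In particular, it fails for every list whose entries are not all equal, under every labeling prior.
\end{theorem}

No moment assumption is made on $\mu$. We first transfer the hypothesis to smaller samples. Below, $e_x$ is the $x$th unit vector.

\begin{lemma}[Product form]\label{lem:descent}
Let $N\ge3$ and $n\ge4$, and suppose that Feldman's bound holds. There are positive numbers $g(1),\ldots,g(n+1)$ such that, for $|c|\le n+1$, the ratio
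$R(c)=M(c)/\prod_{x:c_x>0}g(c_x)$
depends only on $|c|$ and the number $K$ of positive coordinates.
\end{lemma}
\begin{proof}
Write $\tau_\ell=\tau_{n,\ell}$ and $g(\ell)=\tau_1\cdots\tau_{\ell-1}$. By Proposition~\ref{prop:at}, $M(c+e_x)=\tau_{c_x}M(c)$ when $|c|=n$ and $c_x>0$; that is, $R(c+e_x)=R(c)$. Two vectors of size $n+1$ with the same support are joined by moves $c+e_x\mapsto c+e_y$ with $c_x,c_y>0$. Together with exchangeability, this proves the claim at sizes $n+1$ and $n$.

Because $\sum_xD_x=1$, we have $M(c)=\sum_xM(c+e_x)$, or
\begin{equation}
 R(c)=\sum_{x:c_x>0}\tau_{c_x}R(c+e_x)+\sum_{x:c_x=0}R(c+e_x).
 \label{eq:recursion}
\end{equation}
At size $n$ this shows that $\sum_{x:c_x>0}\tau_{c_x}$ depends only on $K$. Comparing $(j+1,1,n-j-2)$ with $(j,2,n-j-2)$ gives $\tau_{j+1}-\tau_j=\tau_2-\tau_1$ for $1\le j\le n-2$. Thus $\tau_\ell$ is affine on $1\le\ell\le n-1$. For $|c|\le n-1$ the sum $\sum_{x:c_x>0}\tau_{c_x}$ therefore depends only on $(|c|,K)$, and downward induction in \eqref{eq:recursion} finishes the proof.
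\end{proof}

\begin{proof}\textbf{of Theorem~\ref{thm:rigid}.}
Suppose that the bound holds. The vectors $(3,3,1,1)$, $(2,2,2,2)$, and $(3,2,2,1)$, padded with zeros, have size $8\le n+1$ and four positive coordinates. Lemma~\ref{lem:descent} gives
\begin{equation}
 M(3,2,2,1)^2=M(3,3,1,1)\,M(2,2,2,2).
 \label{eq:eight}
\end{equation}
With $\omega(\mathrm dt)=t^7\phi_0(t)^{N-4}\dd t$, formula \eqref{eq:moment} turns this into
\[
 \Bigl(\int\phi_1\phi_3\,\phi_2^2\dd\omega\Bigr)^2
 =\int(\phi_1\phi_3)^2\dd\omega\int\phi_2^4\dd\omega .
\]
The integrals are finite because $M\le1$. This is equality in the Cauchy--Schwarz inequality, so by continuity $\phi_1\phi_3=r\phi_2^2$ on $(0,\infty)$ for a constant $r$. Applying the same inequality to $\mu$ shows that $r\ge1$, with equality only for a point mass.

Suppose $r>1$ and put $a=1/(r-1)$. From $\phi_j'=-\phi_{j+1}$ we get $(\phi_1/\phi_2)'=r-1$. Hence $\phi_1/\phi_2=(t+b)/a$ for some $b\ge0$, and $\phi_1(t)$ is proportional to $(t+b)^{-a}$. By uniqueness of Laplace transforms, $w\,\mu(\mathrm dw)$ is proportional to $w^{a-1}e^{-bw}\dd w$. Since $\mu$ is finite, $a>1$ and $b>0$, and $\mu$ is a Gamma law.

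Conversely, constant weights give $\theta_{n,\ell}(h)=1/N$. Gamma weights of shape $a'$ give a Dirichlet prior and $\theta_{n,\ell}(h)=(a'+\ell)/(Na'+n)$. Neither depends on $h$.
\end{proof}

Some lower bound on $n$ is needed: Appendix~\ref{app:three} constructs, for every $N\ge3$, nonuniform lists for which the bound holds at $n=3$.

\section{The sharp coefficient for a fixed long tail}\label{sec:tail}
Fix a sequence $1=w_1\ge w_2\ge\cdots>0$ and use its first $N$ terms as the list. Call it a \emph{summable long tail} if
\begin{equation}
 \sum_iw_i<\infty,\qquad \#\{i:y\le w_i\le2y\}\to\infty\quad\text{as }y\downarrow0.
 \label{eq:tail}
\end{equation}
A superscript $\infty$ indicates sums over the whole sequence. The quantity $m_\ell(t)$ is the mean of $tw_i$ under weights $p_\ell(tw_i)$. Truncation removes the smallest values, so
\begin{equation}
 m_\ell(t)\ge m_\ell^\infty(t).
 \label{eq:truncate}
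\end{equation}

\begin{theorem}[Worst dataset and worst scale]\label{thm:tail}
For every summable long tail and every fixed $\ell\ge1$,
\[
 \liminf_{n\to\infty}\ \inf_{N\ge n}\ n\uth_{n,\ell}=\liminf_{t\to\infty}m_\ell^\infty(t).
\]
\end{theorem}
\begin{proof}
\emph{Lower bound.} Fix $u\ge1$. By \eqref{eq:tail} there is $t_1$ such that, for each $t'\in[t_1,2t_1]$, at least $\sigma^\infty e^{4u}$ indices satisfy $2u\le t'w_i\le4u$. For large $N$ all these indices belong to the list. Then $\kappa_j(t')\ge\sigma^\infty(2u)^j/j!$ for all $j\ge1$, while always $\kappa_j(t)\le\sigma^\infty t^j/j!$. By \eqref{eq:density} and \eqref{eq:unseen},
\[
 f_h(t)\le(t/2u)^ne^{2\sigma^\infty t_1}f_h(t').
\]
Integrating over $t\le u$ and $t'\in[t_1,2t_1]$ gives $\Pp_h(V\le u)=O(2^{-n})$, uniformly in $h$ and $N\ge n$. Now \eqref{eq:repr} and \eqref{eq:truncate} give $n\uth_{n,\ell}\ge(1-o(1))\inf_{t>u}m_\ell^\infty(t)$. Let $u\to\infty$.

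\emph{Passage to the infinite list.} Let $a$ be the right side of the theorem. Suppose, for a contradiction, that some $b>a$ satisfies $n\uth_{n,\ell}\ge b$ for all $N\ge n\ge n_0$. Fix the observed part of a profile and let $N\to\infty$. Put $r(y)=\#\{i:w_i\ge y\}$. For $N\ge2K$, a sum of $N-K$ raw weights is below $y$ with probability at most $e^{-r(y)/2}$; if $y\le w_N$ the probability is zero. Therefore
\[
 \phi_0(t)^{N-K}\le e^{-\sqrt t}+e^{-r(t^{-1/2})/2}.
\]
By \eqref{eq:tail}, $r(y)/\log(1/y)\to\infty$. Thus this bound, and with it the limit $e^{-\psi^\infty(t)}$, decays faster than any power of $t$. Dominated convergence now applies in \eqref{eq:repr}.

For the rest of the proof we omit the superscript $\infty$. Under $\Pp_t$, let $J_1,J_2,\ldots$ be independent Poisson variables with means $\kappa_j(t)$, and put $|J|=\sum_jjJ_j$. Since $\psi=\sum_{j\ge1}\kappa_j$, the limit of $f_h(t)$ is a constant multiple of $\Pp_t(J=h)$. Consequently
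\begin{equation}
 \int_0^\infty\bigl(m_\ell(t)-b\bigr)\Pp_t(J\in\mathcal E)\,\frac{\mathrm dt}t\ge0
 \label{eq:test}
\end{equation}
for every finite set $\mathcal E$ of profiles of size at least $n_0$ with $h_\ell>0$.

\emph{A set violating \eqref{eq:test}.} Choose $a<a_1<a_2<b$, and let $u\to\infty$ along a sequence with $m_\ell(u)\to a$. As $m_\ell(t)/t$ is nonincreasing, there is $\eta\in(0,1)$ such that eventually $m_\ell\le a_1$ on $[u,(1+\eta)u]$. Take
\[
 \mathcal E=\{u/B\le|J|\le Bu\}\cap\{(\ell+1)J_{\ell+1}<a_2J_\ell\}.
\]
The identities $\E_t|J|=\sigma t$ and $\E_te^{-y|J|}=e^{-\psi(t(1-e^{-y}))}$ give, for $v\ge1$,
\[
 \Pp_t(|J|\ge v)\le\sigma t/v,\qquad \Pp_t(|J|\le v)\le e^{1-\psi(t/2v)}.
\]
So for a large fixed $B$, the first event in $\mathcal E$ has probability at least $3/4$ when $u\le t\le(1+\eta)u$. There the second event has probability tending to one, by Chebyshev's inequality and $\kappa_\ell(t)\to\infty$. This interval thus contributes at most $-\frac12(b-a_1)\log(1+\eta)$ to \eqref{eq:test}.

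Where $m_\ell(t)\ge b$, Chernoff's bound shows that the second event has probability at most
\[
 \exp\Bigl\{m_\ell\kappa_\ell\Bigl(\frac{e^{ya_2}-1}b-\frac{1-e^{-y(\ell+1)}}{\ell+1}\Bigr)\Bigr\}=e^{-\gamma m_\ell\kappa_\ell},
\]
where $\gamma>0$ for a small fixed $y>0$. By the Cauchy--Schwarz inequality and $m_\ell(t)\le t$, the positive part of the integrand in \eqref{eq:test} is at most
\[
 \min\Bigl\{t,\frac2{\gamma\kappa_\ell(t)}\Bigr\}\cdot
 \min\bigl\{\sigma Bt/u,\ e^{1-\psi(t/2Bu)}\bigr\}^{1/2}.
\]
The first factor is bounded and tends to zero as $t\to\infty$. The second is a fixed function of $t/u$, integrable against $\mathrm dt/t$. The integral of the positive part therefore tends to zero, contradicting \eqref{eq:test}.
\end{proof}

\paragraph{Power-law tails.}
If $w_i$ is regularly varying with index $-s<-1$, then \eqref{eq:tail} holds and
$\kappa_j^\infty(t)\sim s^{-1}\Gamma(j-1/s)\,r(1/t)/j!$ for each $j\ge1$ \citep{ghp2007}. The common value in Theorem~\ref{thm:tail} is then $\ell-1/s$.

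\section{Zipf lists and a transition at exponent one}\label{sec:zipf}
Let $w_i=i^{-s}$ for $i\le N$, with $s>0$ fixed, and put $\alpha=1/s$.

\begin{theorem}[Sharp coefficients for Zipf lists]\label{thm:zipf}
\begin{enumerate}
\item[(i)] If $s>1$, there is $\gamma>0$ such that for all large $n$, all $N\ge n$, and all $1\le\ell\le n$,
\[
 (1-n^{-\gamma})\frac{\ell-\alpha}n\le\uth_{n,\ell}\le\tau_{n,\ell}\le(1+n^{-\gamma})\frac{\ell-\alpha}n.
\]
\item[(ii)] If $s=1$ and $n\le N\le n^\beta$ for a fixed $\beta\ge1$, then
\[
 \uth_{n,1}\sim\frac1{n\log(N/n^{2/5})},\qquad
 \tau_{n,1}\sim\frac1{n\log((N/n)\log N)}.
\]
\item[(iii)] If $s<1$ and $n\le N\le n^\beta$ for a fixed $1\le\beta<1/(1-s)$, then
\[
 \frac{\uth_{n,1}}{\tau_{n,1}}=\Bigl(\frac n{N^{1-s}}\Bigr)^{-\min\{1,\alpha-1\}\frac{2+s}{4+s}+o(1)}.
\]
\end{enumerate}
\end{theorem}

Throughout this section, $n$ is large and $N$ lies in the stated range. Constants, including those in $\lesssim$ and $\asymp$, depend only on $s$ and $\beta$. The letter $a$ denotes a positive constant that may change from line to line, and \emph{negligible} means $O(\exp(-n^a))$. Since $T\ge N^{1-s}$ and $N\ge n$,
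\begin{equation}
 \Pp_h(V>2N^s)\le\Pp(G>2n)\quad\text{is negligible, uniformly in }h.
 \label{eq:top}
\end{equation}

\subsection{Dilation by an integer}
Write $P_j=p_j(j)=\max_\lambda p_j(\lambda)\asymp j^{-1/2}$. The function $y\mapsto p_j(ty^{-s})$ is unimodal, so its sum over $1,\ldots,N$ differs from its integral over $[0,N]$ by at most $P_j$. Substituting $\lambda=ty^{-s}$ gives
\begin{equation}
 \Bigl|\kappa_j(t)-\alpha t^\alpha\int_{t/N^s}^\infty p_j(\lambda)\lambda^{-\alpha-1}\dd\lambda\Bigr|\le P_j.
 \label{eq:lattice}
\end{equation}
For $j>\alpha$ the integral over $(0,\infty)$ equals $\Gamma(j-\alpha)/j!\asymp j^{-1-\alpha}$. For every $j\ge1$, the integral over $[j,j+\sqrt j]$ is $\gtrsim j^{-1-\alpha}$.

\begin{lemma}[Dilation]\label{lem:dilate}
There are constants $k_0$ and $L$ with the following property. If $k\ge k_0$ is an integer and $t'=k^st\le(N/2)^s$, then $\kappa_j(t')\ge\kappa_j(t)$ for every $j\ge1$. If also $t'\ge Lj^{1+s/2}$, then $\kappa_j(t')\ge2\kappa_j(t)$.
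\end{lemma}
\begin{proof}
Put $F(y)=p_j(ty^{-s})$ and $y_0=N/k$. Then $\kappa_j(t')=\sum_{i\le N}F(i/k)$, and $\kappa_j(t)=\Sigma_1+\Sigma_2$, where $\Sigma_1$ sums $F(\nu)$ over positive integers $\nu\le y_0$ and $\Sigma_2$ sums it over $y_0<\nu\le N$.

For $y\ge y_0/2$ we have $ty^{-s}\le1$, so $F$ is decreasing there. Also $F(y)\le e(y_0/y)^sF(y_0)$ for $y\ge y_0$. Splitting $\Sigma_2$ at $N/\sqrt k$ gives
\[
 \Sigma_2\le eN(k^{-1/2}+k^{-s/2})F(y_0)\le NF(y_0)/8,
\]
provided $k_0\ge8$ is large enough. In $\kappa_j(t')$, the multiples of $k$ contribute exactly $\Sigma_1$. Each index $i\in(N/2,N]$ contributes at least $F(y_0)$, and at least $N/8$ of these are not multiples of $k$. This proves the first claim. It also shows that $\Sigma_2\le\kappa_j(t')/4$.

Next we show that $\Sigma_1\le P_j+\kappa_j(t')/k$. If $\Sigma_1$ is not empty, let $\nu_*$ index its largest term. To each $\nu<\nu_*$ assign the $k$ points $i/k$ in $[\nu,\nu+1)$, and to each $\nu>\nu_*$ those in $(\nu-1,\nu]$. These sets are disjoint, and by unimodality $F\ge F(\nu)$ on the set assigned to $\nu$. This gives the inequality, and so $\kappa_j(t)\le P_j+\frac38\kappa_j(t')$. By \eqref{eq:lattice}, $\kappa_j(t')\ge at'^\alpha j^{-1-\alpha}-P_j$, which is at least $8P_j$ when $t'\ge Lj^{1+s/2}$ and $L$ is large.
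\end{proof}

For $t'\le(N/2)^s$ we have $\phi_0(t')\ge1/(2e)$, and therefore $\phi_0(t')^N\ge e^{-\psi(t')/\phi_0(t')}\ge e^{-6\psi(t')}$. In the setting of the lemma, this gives
\begin{equation}
 f_h(t)\le e^{6\psi(t')}f_h(t')\prod_{x:c_x>0}\frac{\kappa_{c_x}(t)}{\kappa_{c_x}(t')},
 \label{eq:master}
\end{equation}
and every factor in the product is at most one. We apply this one interval $[v,2v]$ at a time. If $u\ge k_0^sv$, the integer $k=\lceil(u/v)^\alpha\rceil$ maps the interval into $[u,2^{s+1}u]$ and preserves $\mathrm dt/t$. We call this \emph{dilating to $u$}.

The next lemma limits how small any dataset can make $V$. Define
\[
 t_0=n/\sigma,\qquad
 t_*=\begin{cases}n^{2s/(3s+2)},&s>1,\\ t_0^{2/(4+s)},&s\le1.\end{cases}
\]
For $s\le1$ we have $n^a\le t_0\le n^s$. In all cases $n^a\le t_*\le n^{2/3}$ and $\sigma\lesssim n/t_*$.

\begin{lemma}[Smallest posterior scale]\label{lem:scale}
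For every profile $h$ and every $0<v\le t_*$, we have $\Pp_h(V\le v)\lesssim v/t_*+1/n$.
\end{lemma}
\begin{proof}
Put $u=Lt_*^{1+s/2}$, which is $o(N^s)$. Use $\psi(t)\lesssim t^\alpha$ if $s>1$, and $\psi(t)\le\sigma t$ if $s\le1$. By the choice of $t_*$, either bound gives $\psi(2^{s+1}u)\le L_1n/t_*$ for a constant $L_1\ge1$.

If $K\le100L_1n/t_*$, the claim follows from \eqref{eq:markov}. Otherwise at least $K/2$ observed points have counts at most $2n/K\le t_*$. Cover $[1/n,t_*]$ by $O(\log n)$ dyadic intervals and dilate each to $u$. By Lemma~\ref{lem:dilate} and \eqref{eq:master},
\[
 f_h(t)\le e^{6K/100}2^{-K/2}f_h(t')\le e^{-K/4}f_h(t').
\]
Each interval thus has posterior probability at most $e^{-K/4}$, and $K\ge n^{1/3}$. Finally, $\Pp_h(V\le1/n)\lesssim1/n$ by \eqref{eq:markov}.
\end{proof}

\subsection{Exponents above one}
\begin{proof}\textbf{of Theorem~\ref{thm:zipf}(i).}
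Here $t_*\ge n^{2/5}$ and $\sigma\lesssim1$. The middle inequality is part of Proposition~\ref{prop:at}. For the other two, we split at $\ell=n^\xi$ for a small constant $\xi>0$.

\emph{Small multiplicities.} Let $\ell\le n^\xi$. For $N=\infty$, \eqref{eq:lattice} gives
\[
 \kappa_j^\infty(t)=\alpha t^\alpha\frac{\Gamma(j-\alpha)}{j!}\bigl(1+O(j^2t^{-\alpha})\bigr).
\]
If $\xi$ is small, then $m_\ell^\infty(t)=(\ell-\alpha)(1+O(n^{-a}))$ for $t\ge n^{1/5}$. By Lemma~\ref{lem:scale}, $\Pp_h(V<n^{1/5})\lesssim n^{-1/5}$ for every $h$. With \eqref{eq:repr} and \eqref{eq:truncate}, this proves the lower bound on $\uth_{n,\ell}$.

To bound $\tau_{n,\ell}$, let $I=[n^{1/5},n^{(1+s)/2}]$. Since $p_\ell(\lambda)\le\lambda$,
\[
 \kappa_\ell^\infty(t)-\kappa_\ell(t)\lesssim tn^{1-s}=t^\alpha(t/n^s)^{1-\alpha}.
\]
For small $\xi$, it follows that $m_\ell(t)\le(\ell-\alpha)(1+O(n^{-a}))$ on $I$. The prior probability of $V\notin I$ is negligible, with an exponent independent of $\xi$. Indeed, if $n/2\le G\le2n$, this event requires $T>n^{4/5}/2$ or $T<2n^{(1-s)/2}$. The first is negligible because $\E e^T\le e^{2\sigma}$. The second requires all $N$ weights to avoid the first $\asymp n^{(1-\alpha)/2}$ entries.

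It remains to bound the denominator in \eqref{eq:repr}. With probability at least $1/2$ one of $W_2,\ldots,W_N$ equals one, so by Markov's inequality
\begin{equation}
 \Pp(1\le T-W_1\le4\sigma)\ge1/4.
 \label{eq:rest}
\end{equation}
On this event, $W_1=\lceil n^\alpha\rceil^{-s}$ gives $a/n\le D_1\le1/n$. Hence $\E[K_\ell]=N\Pp(c_1=\ell)\gtrsim(a/n)^\ell$. For small $\xi$, the bound \eqref{eq:exception} for $V\notin I$ remains negligible after division by $\E[K_\ell]$. This proves the upper bound.

\emph{Large multiplicities.} Let $\ell>n^\xi$ and $\varepsilon=\ell^{-(1-\alpha)/4}$, so that $\varepsilon^2\ell\ge\sqrt\ell$. We show that for every count vector with $c_x=\ell$,
\begin{equation}
 \E_h\bigl[(1+VW_x)\ind\{|VW_x-\ell|>\varepsilon\ell\}\bigr]\lesssim n^{-2/5}.
 \label{eq:bad}
\end{equation}
Then $n\theta_{n,\ell}(h)=(\ell-\alpha)(1+O(n^{-a}))$ for every $h$, which gives both bounds.

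The left side of \eqref{eq:bad} equals $\E_h[\Delta(V)/\kappa_\ell(V)]$, where $\Delta(t)$ sums $(1+tw_i)p_\ell(tw_i)$ over the indices with $|tw_i-\ell|>\varepsilon\ell$. Write $y_i=tw_i/\ell$ and $z=(t/\ell)^\alpha$. We have
\[
 p_\ell(\ell y)=P_\ell e^{-\ell\chi(y)},\qquad \chi(y)=y-1-\log y,
\]
and $\chi(y)\ge\varepsilon^2/4$ for $|y-1|>\varepsilon$. Keeping one factor $e^{-\chi(y)}=ye^{1-y}$ gives
\begin{equation}
 \Delta(t)\lesssim\ell e^{-\varepsilon^2\ell/4}\sum_i\min\{1,y_i\}\lesssim\ell z\,e^{-\varepsilon^2\ell/4}.
 \label{eq:delta}
\end{equation}
Let $u=\ell(8s/\varepsilon)^s$, so that $u\lesssim n^{(3+s)/4}=o(N^s)$. For $u\le t\le2N^s$, the interval $[z,(1+\varepsilon/4s)z]$ contains at least $\varepsilon z/8s$ integers, all at most $N$. These satisfy $1-\varepsilon/4\le y_i\le1$, and so $\chi(y_i)\le\varepsilon^2/16$. Thus
\begin{equation}
 \kappa_\ell(t)\gtrsim\varepsilon z\,\ell^{-1/2}e^{-\varepsilon^2\ell/16}\qquad(u\le t\le2N^s).
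 \label{eq:dense}
\end{equation}
On this range $\Delta/\kappa_\ell\le e^{-\varepsilon^2\ell/8}$, which is negligible.

Below $u$ the list may have no entry close to $\ell/t$, and we use dilation instead. Cover $[1,u]$ by $O(\log n)$ dyadic intervals and dilate each to $k_0^su$. The image $t'$ satisfies $\psi(t')\lesssim\ell^\alpha/\varepsilon=\varepsilon^3\ell$. Keeping only the factor of $x$ in \eqref{eq:master}, and using \eqref{eq:delta} at $t$ and \eqref{eq:dense} at $t'\ge t$, we obtain
\[
 \frac{\Delta(t)}{\kappa_\ell(t)}f_h(t)\le\frac{\Delta(t)}{\kappa_\ell(t')}e^{6\psi(t')}f_h(t')
 \le e^{-\varepsilon^2\ell/8+O(\varepsilon^3\ell)}f_h(t').
\]
So $[1,u]$ also contributes a negligible amount. On $V<1$ the integrand in \eqref{eq:bad} is at most two, and Lemma~\ref{lem:scale} bounds the probability by $O(n^{-2/5})$. The event $V>2N^s$ is covered by \eqref{eq:top} and \eqref{eq:exception}.
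\end{proof}

\paragraph{The role of the exact Zipf weights.}
Theorem~\ref{thm:tail} shows that for fixed $\ell$ the limit $\ell-\alpha$ depends only on the tail. Uniformity in $\ell$ is more delicate. Appendix~\ref{app:double} shows that for $1<s<2$, merely repeating the first entry makes Feldman's bound fail by a power of $n$ at a large multiplicity.

\subsection{Exponents at most one}
\begin{proof}\textbf{of Theorem~\ref{thm:zipf}(ii) and (iii).}
Now $\sigma\sim\log N$ for $s=1$, and $\sigma\asymp N^{1-s}$ for $s<1$. By \eqref{eq:lattice}, uniformly for $n^a\le t\le4N^s$,
\begin{equation}
 m_1(t)=(1+o(1))\rho(t/N^s),\qquad
 \rho(z)=\frac{\int_z^\infty\lambda^{1-\alpha}e^{-\lambda}\dd\lambda}{\int_z^\infty\lambda^{-\alpha}e^{-\lambda}\dd\lambda}.
 \label{eq:rho}
\end{equation}
The function $\rho$ is a mean of $\lambda$ over $[z,\infty)$, so it is increasing. As $z\downarrow0$,
\begin{equation}
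 \rho(z)\sim1/\log(1/z)\quad(s=1),\qquad
 \rho(z)=z^{\min\{1,\alpha-1\}+o(1)}\quad(s<1).
 \label{eq:rho-small}
\end{equation}
We show that $\tau_{n,1}$ is determined by the scale $t_0$, and $\uth_{n,1}$ by the scale $t_*$.

\emph{The count-only coefficient.} The sum $T$ has mean $\sigma$ and independent terms in $[0,1]$. By Chernoff's bounds for $T$ and $G$, we have $V\in[t_0/4,4t_0]$ outside an event of prior probability $O(e^{-a\sigma})$. With probability at least $1/4$, both $W_1\le(N/2)^{-s}$ and $T-W_1\le2\sigma$, and then $N^{-s}/3\sigma\le D_1\le2/N$. Hence $\E[K_1]\gtrsim nN^{1-s}/\sigma\gtrsim n/\log n$.

By \eqref{eq:exception} and $K_1\le n$, the exceptional event contributes $O(e^{-a\sigma}\log n)\E[K_1]$ to both the numerator and the denominator in \eqref{eq:repr}. By \eqref{eq:rho-small}, $e^{-a\sigma}\log n=o(\rho(t_0/4N^s))$. Therefore
\begin{equation}
 (1-o(1))\rho(t_0/4N^s)\le n\tau_{n,1}\le(1+o(1))\rho(4t_0/N^s).
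 \label{eq:tau-scale}
\end{equation}

\emph{All profiles.} By Lemma~\ref{lem:scale} and \eqref{eq:top}, $t_*/\log n\le V\le2N^s$ with posterior probability $1-o(1)$, uniformly in $h$. Thus
\begin{equation}
 n\uth_{n,1}\ge(1-o(1))\rho\bigl(t_*/(N^s\log n)\bigr).
 \label{eq:theta-low}
\end{equation}

\emph{An extremal profile.} Let $d=\lceil t_*\log n\rceil$ and write $n=qd+r$ with $1\le r\le d$. Let $h$ have $q$ points of multiplicity $d$ and $r$ singletons. We show that $V\asymp d$ under $\Pp_h$, outside a negligible event.

Since $t_*\le n^{2/5}$ and $d=o(t_0)$, we have $K=o(n)$ and $(K+\sigma)d\le n+d^2+\sigma d=(1+o(1))n$. By \eqref{eq:slope} with $u=d$,
\[
 \Pp_h(V\le d/4)\le(e^{1+o(1)}/4)^n.
\]
Now let $d\le t\le2N^s$. The entry $w_1=1$ gives $\kappa_d(d)\ge P_d$. By \eqref{eq:lattice} and $\alpha\ge1$,
\[
 \frac{\kappa_d(t)}{\kappa_d(d)}\le1+O\bigl((t/d^{1+s/2})^\alpha\bigr)\le\exp\bigl(O(t/d^{1+s/2})\bigr).
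\]
The product of the $q$ such factors is at most $e^{o(\sigma t)}$, because $q\le n/d$ and $n/t_*^{2+s/2}=\sigma$. The singleton factors contribute at most $(t/d)^r\le e^t=e^{o(\sigma t)}$. Each of these $K$ ratios is also at most $2N$. With \eqref{eq:unseen}, we obtain
\begin{equation}
 \log\frac{f_h(t)}{f_h(d)}\le\sigma d-\frac{\psi(t)}2+\min\{o(\sigma t),\,K\log2N\}.
 \label{eq:witness}
\end{equation}
If $s<1$, then $\psi(t)\ge N(1-e^{-t/N^s})\gtrsim\sigma t$ on the whole range. If $s=1$ and $t\le n^{0.9}$, the indices $i\ge t$ give $\psi(t)\gtrsim t\log(N/t)\gtrsim\sigma t$. If $s=1$ and $t>n^{0.9}$, then $\psi(t)\gtrsim n^{0.9}$, while $\sigma d+K\log2N\le n^{0.7}$. In every case there is a constant $L_2$ such that \eqref{eq:witness} is at most $-n^a$ for $L_2d\le t\le2N^s$.

By \eqref{eq:slope} and \eqref{eq:top}, $V\in[d/4,L_2d]$ outside a negligible event. Equations \eqref{eq:repr}, \eqref{eq:exception}, and \eqref{eq:rho} now give
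\begin{equation}
 n\uth_{n,1}\le(1+o(1))\rho(L_2d/N^s).
 \label{eq:theta-up}
\end{equation}

Finally, substitute \eqref{eq:rho-small} into \eqref{eq:tau-scale}, \eqref{eq:theta-low}, and \eqref{eq:theta-up}. For $s=1$, we have $t_0\sim n/\log N$ and $t_*=n^{2/5+o(1)}$, which gives (ii). For $s<1$, we have $t_0\asymp n/N^{1-s}$ and $t_*/t_0=t_0^{-(2+s)/(4+s)}$, which gives (iii).
\end{proof}

\section{Consequences for the cited results}
\paragraph{What is restored.}
For a Zipf list with $s>1$, $N\ge n$, and $n$ large, Proposition~\ref{prop:at} and Theorem~\ref{thm:zipf} give
\[
 \Risk(A\mid Z)-\Opt(Z)\ge(1-2n^{-\gamma})\sum_{\ell=1}^n\tau_{n,\ell}B_\ell(A,Z)
\]
for every labeling prior, learner, and dataset. There is no additive term. For a general summable long tail, every unfitted singleton costs $\Omega(1/n)$, uniformly over datasets and $N\ge n$, exactly when $\liminf_t\kappa_2^\infty(t)/\kappa_1^\infty(t)>0$.

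\citet[Section 7]{at2026} trace the gap in Feldman's noisy-label and privacy bounds to the replacement of a singleton's posterior mass by $\tau_{n,1}$. For Zipf lists with $s>1$, that replacement is now justified as a lower bound, with the factor displayed above. We have not re-examined the other steps of those arguments.

\paragraph{What cannot be restored.}
Feldman's numerical example has $s=1$ and $N=n$. He contrasts $\tau_{n,1}$ with the smallest entry of the normalized list, which is asymptotic to $1/(n\log n)$. By Theorem~\ref{thm:zipf}(ii), the ratio of these two quantities diverges. The largest coefficient valid for all learners, however, is asymptotically only $5/3$ times that smallest entry.

\section{Discussion}
Exact and asymptotic validity of the count-only bound have different answers. Exact validity excludes every nonuniform list once $N\ge4$ and $n\ge7$. Among Zipf lists with $N=n$, asymptotic validity holds precisely when $s>1$. The profiles that defeat the bound for $s\le1$ are very unlikely, so those results concern learners that may choose the datasets on which they err. We do not know whether $n=7$ is the first sample size at which Theorem~\ref{thm:rigid} holds; the cases $4\le n\le6$ are open. It also remains to classify the long tails for which the asymptotic bound holds at all multiplicities at once.

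\section*{AI Disclosure}
The results and text of this paper were produced by an AI system. The proofs have not been machine-checked.

\appendix
\section{Nonuniform lists at sample size three}\label{app:three}
Let $N\ge3$ and $n=3$. Only multiplicity one occurs in two profiles, so Feldman's bound holds exactly when
\[
 Q:=\log\frac{M(2,2)\,M(1,1,1)}{M(2,1)\,M(2,1,1)}=0.
\]
Take a list proportional to $(1+\varepsilon v_i)_{i\le N}$, where $\sum_iv_i=0$ and $\sum_iv_i^2=1$. Write $M(c)=\E F_c(W)$ with $F_c(w)=\prod_xw_x^{c_x}/(\sum_xw_x)^{|c|}$, and let $\pi(c)=\sum_xc_x(c_x-1)$. When all $c_x\le2$, differentiation at $w=(1,\ldots,1)$ gives
\[
 \frac{\sum_x\partial_x^2F_c}{F_c}=\pi(c)+\text{const},\qquad
 \frac{\sum_x\partial_x^3F_c}{F_c}=-\frac{3|c|}N\pi(c)+\text{const},
\]
where the constants depend only on $|c|$ and $N$. Mixed terms of order at most three have mean zero. In the Taylor expansion of $Q$ the constants and the second-order terms cancel, leaving
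\[
 Q=-\varepsilon^3N^{-2}\sum_iv_i^3+O(\varepsilon^4).
\]
For a small fixed $\varepsilon$, this takes opposite signs at $v$ and $-v$ for a suitable $v$. The set of admissible $v$ is a connected sphere, so $Q$ vanishes at some nonuniform list.

\section{Repeating the largest entry}\label{app:double}
\begin{proposition}[Sensitivity at large multiplicities]
Let $1<s<2$ and $N=n$, and use the list $(1,1,2^{-s},\ldots,(N-1)^{-s})$. There is $a>0$ such that $\min_\ell\uth_{n,\ell}/\tau_{n,\ell}\le n^{-a}$ for all large $n$.
\end{proposition}
\begin{proof}
Since $\alpha>1/2$, we may choose $1/(\alpha+3/2)<y<y'<1/2$. Put $d=\lfloor n^y\rfloor$ and write $n=qd+\ell$ with $\ell\sim n^{y'}$. Let $h$ have $q$ points of multiplicity $d$ and one of multiplicity $\ell$. Then $\ell\log n=o(q)$ and $q=o(d^{\alpha+1/2})$.

The repeated entry gives $\kappa_d(d)\ge2P_d$. For $2d\le t\le2N^s$, its extra term is $p_d(t)=o(P_d)$, so \eqref{eq:lattice} gives
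\[
 \kappa_d(t)\le1.1P_d\exp\bigl(O(t^\alpha d^{-\alpha-1/2})\bigr).
\]
On this range $\psi(t)\gtrsim t^\alpha$. Also $\kappa_\ell(t)\le n$ and $\kappa_\ell(d)\ge e^{-d}n^{-\ell}$. By \eqref{eq:unseen},
\[
 f_h(t)/f_h(d)\le0.55^q\exp\bigl(o(t^\alpha)-at^\alpha+O(\ell\log n)\bigr)\le0.6^q.
\]
The estimates \eqref{eq:slope} and \eqref{eq:top} apply to this list, so $\Pp_h(V>2d)$ is negligible. As $m_\ell(t)\le t$, we get $n\theta_{n,\ell}(h)\le2d+o(1)$.

For $\tau_{n,\ell}$, condition on $T-W_1$ in the event \eqref{eq:rest}. Consecutive entries of order $\ell/n$ have ratio $1+o(1)$, so some value of $W_1$ gives $nD_1\sim\ell$. Stirling's formula then yields $\E[K_\ell]\ge e^{-o(\ell)}$. The expected number of points with $c_x=\ell$ and $nD_x\le\ell/2$ is at most
\[
 \E\sum_xnD_x\,\Pp\bigl(\operatorname{Binomial}(n-1,\ell/2n)\ge\ell-1\bigr)\le ne^{-a\ell}.
\]
Hence $n\tau_{n,\ell}\ge\ell/3$, and $\uth_{n,\ell}/\tau_{n,\ell}\lesssim n^{y-y'}$.
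\end{proof}
\end{document}
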